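# Lowering the floor: score-based variational inference with a product of experts at any batch size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the score-based algorithm of Cai, Gower, Blei, and Saul for fitting a product of $t$-distributed experts to a target density. Its convergence theorem assumes an almost sure lower bound on the curvature of every minibatch objective, and we show that this assumption holds at no batch size. We then prove exponential convergence without it, at every batch size $B$ and learning rate $\eta$, and to a lower error floor. If $\Delta$ measures the misspecification of the scores, the floor is $O(\Delta^2+\Delta\sqrt{\eta/B}+\Delta/B)$, and this order is optimal when $\eta B\geq1$. The bound holds for every pool of full-rank experts over a horizon exponential in $1/\Delta$. It holds for all time if the weights are capped, or if the experts satisfy a mild geometric condition. Without either safeguard, the iterates can diverge on a Gaussian target. Finally, we add one linear term to each quadratic program. For small misspecification and growing batches, the corrected iterates converge exponentially to the exact minimizer of the Fisher divergence.

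## 1 Introduction

Variational inference (VI) searches a tractable family of densities for a good stand-in for a target $p$. Score-based methods guide this search by comparing $\nabla\log p$ with the score of the current approximation at samples from that approximation [2, 3, 4]. Cai et al. [1] developed such a method for a product of experts (PoE) with $t$-distributed factors. A Feynman identity supplies weighted samples, and each update of the expert weights is a convex quadratic program. Their Theorem 3.1 gives exponential convergence to a neighborhood of the best weights, and to our knowledge it is the only guarantee for this algorithm.

That guarantee leaves two difficulties. First, it requires every minibatch objective to be strongly convex with a deterministic constant, whereas a batch can always land where some expert has almost no score. The usual remedy is to assume curvature in expectation, but this is not enough here. The weights range over an unbounded set, and as they grow the samples concentrate and even the expected curvature can decay to zero. Second, the radius of the neighborhood comes from an assumed bound on gradients along the trajectory. It does not separate sampling noise from the bias of the method.

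In this paper we resolve both difficulties. At bounded weights, we show that expected curvature is automatic. At large weights, we show that there is still enough curvature in the direction of the error, provided that no product of the experts has a point where its gradient and Hessian both vanish. One Lyapunov function joins the two regimes. The resulting theorem applies to the unmodified algorithm, and the part of its error floor that survives large batches is only of second order in the misspecification.

We also determine how far this theorem can be pushed. One example attains its error floor, and another shows that its condition on the experts cannot simply be deleted. To get below the floor one must change the algorithm, and we give a change that needs no additional evaluations of the target's score.

## 2 Curvature in products of experts

Our object is the Fisher divergence between a PoE $q_\alpha$ and a target on $\mathbb R^D$ with score $g=\nabla\log p$:
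$$\mathscr D(\alpha)=\mathbb E_{q_\alpha}\|\nabla\log q_\alpha-g\|^2 .$$
The curvature of its minibatch estimates does not involve the target, so we study this curvature first.

### 2.1 The family and its sampler

A *pool* consists of $K$ distinct pairs $(\mu_k,\Lambda_k)$ with $\Lambda_k\succ0$. For a fixed $\varepsilon>0$, define
$$T_k(z)=-\log\big(1+\|z-\mu_k\|^2_{\Lambda_k}\big),\qquad q_\alpha\propto e^{\alpha^\top T},\qquad \mathscr C=\Big\{\alpha\geq0:\ \textstyle\sum_k\alpha_k\geq \frac D2+\varepsilon\Big\}.$$
Positive definiteness of the $\Lambda_k$ is exactly what makes $q_\alpha$ normalizable for all $\alpha\in\mathscr C$. With $\nu(\alpha)=2\sum_k\alpha_k-D$, we have $q_\alpha(z)\asymp(1+\|z\|)^{-D-\nu(\alpha)}$, uniformly on compact subsets of $\mathscr C$.

The score of $q_\alpha$ is $Q(z)\alpha$, where the $D\times K$ matrix $Q(z)$ has columns $\nabla T_k(z)$. Direct differentiation gives, for some $L_1<\infty$,
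$$\|Q(z)\|^2\leq L:=\textstyle\sum_k\|\Lambda_k\|,\qquad \|Q(z)\|\leq L_1/(1+\|z\|).\tag{1}$$

For $w$ in the simplex, let
$$\Lambda(w)=\textstyle\sum_kw_k\Lambda_k,\qquad \mu(w)=\Lambda(w)^{-1}\sum_kw_k\Lambda_k\mu_k,\qquad \sigma^2(w)=\sum_kw_k\|\mu_k-\mu(w)\|^2_{\Lambda_k}.$$
A *batch at $\alpha$* consists of $B$ independent copies $(w_b,z_b)$ of
$$w\sim\mathrm{Dir}(\alpha),\qquad z=\mu(w)+\nu^{-1/2}S(w)\,y,\qquad S(w)=\big[(1+\sigma^2(w))\Lambda(w)^{-1}\big]^{1/2}.\tag{2}$$
Here $y$ is an independent standard multivariate $t$ variable with $\nu=\nu(\alpha)$ degrees of freedom, and $w_k=0$ if $\alpha_k=0$. Cai et al. [1, Section 2.3] show that the weight $W(w)=|\Lambda(w)|^{-1/2}(1+\sigma^2(w))^{-\nu/2}$ satisfies
$$\mathbb E[W(w)\varphi(z)]=\mathbb E[W(w)]\;\mathbb E_{q_\alpha}\varphi\tag{3}$$
for every $q_\alpha$-integrable $\varphi$. We write $\mathbb E_\alpha$ and $\mathbb P_\alpha$ for expectation and probability over a batch, and we set
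$$\omega_b=\frac{W(w_b)}{\sum_{b'}W(w_{b'})},\qquad\langle\varphi\rangle=\sum_b\omega_b\varphi(z_b),\qquad H=\langle Q^\top Q\rangle .$$
The matrix $H$ is the curvature of the minibatch objective, and $0\preceq H\preceq LI$.

### 2.2 Curvature at bounded weights

With positive probability, all samples fall in any given ball around $\mu_1$. Since $\nabla T_1(\mu_1)=0$, the entry $H_{11}$ can be arbitrarily small.

The mean of $H$ behaves better. Fix $M\geq1$ such that $\mathcal K=\{\alpha\in\mathscr C:\|\alpha\|\leq4M\}$ is nonempty. By compactness, there is a constant $\Gamma$ with $\max_wW\leq\Gamma\min_wW$ for all $\alpha\in\mathcal K$. Since $\omega_b\geq W(w_b)/(B\max_w W)$, Eq. (3) gives
$$\mathbb E_\alpha H\ \succeq\ \Gamma^{-1}\,\mathbb E_{q_\alpha}[Q^\top Q]\ \succeq\ c\int_{\|z\|\leq1}Q^\top Q\,dz ,$$
where $c>0$ depends on neither $B$ nor $\alpha\in\mathcal K$. The last matrix is positive definite because distinct experts have linearly independent scores (Lemma C.1). We have obtained the following.

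> **Result 2.1 (Curvature holds in mean, but never almost surely).** For every $B$, $\alpha\in\mathscr C$, and $x>0$, we have $\mathbb P_\alpha(H\succeq xI)<1$. On the other hand,
> $$\lambda:=\inf_{B\geq1}\ \inf_{\alpha\in\mathcal K}\ \lambda_{\min}(\mathbb E_\alpha H)>0 .$$

### 2.3 Curvature at large weights

When $\alpha$ is large, Eq. (2) places $z$ at a distance of order $\|\alpha\|^{-1/2}$ from $\mu(w)$. The score $Q(z)\alpha$ is then typically at least of order $\|\alpha\|^{1/2}$, unless the first two terms of its Taylor expansion vanish. This suggests a definition. A point $z$ is a *flat point* of the pool if, for some nonzero $v\geq0$,
$$\nabla(v^\top T)(z)=0\qquad\text{and}\qquad\nabla^2(v^\top T)(z)=0 .$$

Flat points are easy to exclude in more than one dimension.

> **Result 2.2 (Pools without flat points).**
> (i) There is no flat point if some $A\succ0$ satisfies $\operatorname{tr}(A\Lambda_k)\geq2\lambda_{\max}(A\Lambda_k)$ for all $k$.
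> (ii) If $K\leq D(D+1)/2$, then Lebesgue-almost every pool has no flat point.

With $A=I$, part (i) asks only that each $\Lambda_k$ have effective rank at least two. It allows any number of experts at any locations.

> **Result 2.3 (Curvature along the error).** If the pool has no flat point, then there is $h_0>0$ with the following property. For all $B\geq1$ and all $a,\alpha\in\mathscr C$ with $\|a\|\leq M$ and $\|\alpha-a\|\geq1$,
> $$\mathbb P_\alpha\big[(\alpha-a)^\top H(\alpha-a)\geq h_0\|\alpha-a\|\big]\geq\tfrac34 .$$

Both results are proved in Appendix C.

## 3 Convergence of score-based VI with products of experts

### 3.1 Updating the weights

Algorithm 1 of [1] draws a batch at $\alpha^{(t)}$ and computes
$$\alpha^{(t+1)}=\arg\min_{\alpha\in\mathscr C}\Big\{\big\langle\|Q\alpha-g\|^2\big\rangle+\tfrac1\eta\|\alpha-\alpha^{(t)}\|^2\Big\}.\tag{4}$$
In the notation of [1], we have normalized the importance weights as $\pi_b=B\omega_b$. The choice $\pi_b=\omega_b$ only rescales $\eta$.

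Let $\alpha^*$ minimize $\mathscr D$ on $\mathscr C$, and let $r=g-Q\alpha^*$ be its score residual. Theorem 3.1 of [1] assumes that $\alpha^*$ is unique, and that at every iteration $H\succeq\lambda'I$ almost surely and $\mathbb E\|\langle Q^\top r\rangle\|\leq\delta$. Its conclusion is
$$\mathbb E\|\alpha^{(t)}-\alpha^*\|\leq(1+\eta\lambda')^{-t}\|\alpha^{(0)}-\alpha^*\|+\delta/\lambda' .\tag{5}$$
By Result 2.1, no $\lambda'>0$ meets the curvature assumption.

### 3.2 Convergence theorem

We assume nothing about the batches or the trajectory. Our condition on the target is that, for some $\Delta\geq0$, $\rho\in[0,1]$, and $\nu_0>0$,
$$\|r(z)\|\leq\Delta(1+\|z\|)^\rho\quad\text{for all }z,\qquad \nu(\alpha^*)\geq2\rho+\nu_0 .\tag{6}$$
Every target with a bounded score satisfies Eq. (6) with $\rho=0$. Every continuously differentiable log density with $\|g(z)\|\asymp\|z\|$ at infinity satisfies it with $\rho=1$, because then $\mathscr D(\alpha^*)<\infty$ forces $\nu(\alpha^*)>2$. The second class includes Gaussian mixtures and strongly log-concave targets with Lipschitz scores.

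Fix arbitrary bounds $\|\alpha^{(0)}\|,\|\alpha^*\|\leq M$, $\eta\leq\bar\eta$, and $\Delta\leq\bar\Delta$. A *constant* is a positive number that depends only on the pool and on $\varepsilon,\nu_0,M,\bar\eta,\bar\Delta$. We say that the weights are *capped* if $\mathscr C$ is replaced by $\mathscr C\cap\{\sum_k\alpha_k\leq M\}$, both in the update and in the definition of $\alpha^*$. With $\lambda$ from Result 2.1, let
$$\gamma=\frac{\eta\lambda}{4(1+\eta L)} .$$

> **Theorem 3.1.** Let $\alpha^*$ be a global or local minimizer of $\mathscr D$ that satisfies Eq. (6). There are constants $C,c$ such that, for every $B\geq1$ and $\eta\in(0,\bar\eta]$, the iterates of Eq. (4) obey
> $$\mathbb E\|\alpha^{(t)}-\alpha^*\|^2\leq(1-\gamma)^t\|\alpha^{(0)}-\alpha^*\|^2+C\Big(\Delta^4+\frac{\eta\Delta^2}{B}+\frac{\Delta^2}{B^2}\Big)\tag{7}$$
> in each of the following cases:
>
> (a) for all $t$, if the pool has no flat point;
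>
> (b) for all $t$ and every pool, if the weights are capped;
>
> (c) for all $t\leq\eta^{-1}e^{c/\Delta}$ and every pool (for all $t$ if $\Delta=0$).

The proof, in Appendix D, uses a Lyapunov function that is quadratic near $\alpha^*$ and exponential far from it. Result 2.1 controls the first region and Result 2.3 the second.

The transient term in Eq. (7) has a rate that is uniform in the batch size. In particular, a target inside the family is recovered exponentially fast from any starting point, with any learning rate and one sample per iteration. This includes the case $BD<K$, in which every minibatch Hessian is singular.

The square root of the floor has three parts. The term $\Delta\sqrt{\eta/B}$ is sampling noise, and $\Delta/B$ is the bias from normalizing the importance weights. The term $\Delta^2$ is the cost of freezing the sampling distribution within each update. By comparison, $\delta$ in Eq. (5) must bound the gradient at every iteration, including the first, and including its component normal to active constraints. In general these contributions are of first order in $\Delta$, and they vanish neither as $B\to\infty$ nor as $\eta\to0$.

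### 3.3 Removing the error floor

The term $\Delta^2$ arises because Eq. (4) ignores the covariance in
$$\nabla\mathscr D(\alpha)=2\,\mathbb E_{q_\alpha}[Q^\top(Q\alpha-g)]+\operatorname{Cov}_{q_\alpha}\big(T,\|Q\alpha-g\|^2\big).\tag{8}$$
As in score-function gradient estimators [11, 12], this covariance can be estimated from the batch already in hand. Let $\hat\beta$ be the Euclidean projection of
$$\tilde\beta=\tfrac12\big\langle(T-\langle T\rangle)\,\|Q\alpha^{(t)}-g\|^2\big\rangle$$
onto the ball of radius $\tau>0$ about the origin. The *corrected update* adds $2\hat\beta^\top\alpha$ to the objective in Eq. (4). It is a quadratic program with the same Hessian and constraints as before.

> **Theorem 3.2.** In case (a) or (b) of Theorem 3.1, suppose also that $\nu(\alpha^*)\geq4\rho+\nu_0$. There are constants $\tau_0,C$ such that, if $\Delta\leq\tau\leq\tau_0$, the corrected iterates with any deterministic batch sizes $B_0,B_1,\ldots$ obey
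> $$\mathbb E\|\alpha^{(t)}-\alpha^*\|^2\leq(1-\gamma)^t\|\alpha^{(0)}-\alpha^*\|^2+C\eta\Delta^2\sum_{j<t}\frac{(1-\gamma)^{t-1-j}}{B_j}.$$
> Hence they converge to $\alpha^*$ in mean square whenever $B_j\to\infty$. For $B_j=\lceil(1-\gamma/2)^{-j}\rceil$, the mean squared error is at most $(1-\gamma/2)^t\big(\|\alpha^{(0)}-\alpha^*\|^2+C\Delta^2\big)$.

With the last schedule and a fixed $\eta$, the mean squared error after $N$ score evaluations is $O(1/N)$.

## 4 Examples

We now examine the limits of Theorem 3.1 on two one-dimensional targets. Proofs are in Appendix E.

### 4.1 A perturbed $t$ target

Take the single expert $T(z)=-\log(1+z^2)$, and let $a=2+\varepsilon$. Choose a smooth, odd, nonzero function $h$ supported in the interval where $T>\mathbb E_{q_a}T$. Consider the skewed targets $p_u\propto q_ae^{uh}$.

> **Result 4.1 (The floor is attained).** Fix $\alpha^{(0)}$ and $\bar\eta$. There is $c>0$ such that the following holds for all small $u>0$. A minimizer $\alpha^*$ exists, Eq. (6) holds with $\rho=0$ and $\Delta=\sup|r|\asymp u$, and for all $B\geq1$ and $\eta\leq\bar\eta$ the iterates of Eq. (4) satisfy
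> $$\limsup_{t\to\infty}\mathbb E|\alpha^{(t)}-\alpha^*|^2\geq c\big(\Delta^4+\eta\Delta^2/B\big).$$

When $\eta B\geq1$, the last term of Eq. (7) is dominated by the one before it. The floor in Theorem 3.1 is then optimal up to a constant factor.

### 4.2 A Gaussian target

Take two experts with $\mu_1=1$, $\mu_2=-1$, and $\Lambda_1=\Lambda_2=1$. Then $T_1+T_2=-\log(4+z^4)$, so the origin is a flat point. Let $p=\mathcal N(0,1/\kappa)$.

> **Result 4.2 (A flat point can cause divergence).** For every $\kappa>0$, a minimizer of $\mathscr D$ exists and satisfies Eq. (6). Nevertheless, for every $B$ and $\eta$ there are $\kappa$ and $\alpha^{(0)}$ such that, with probability at least $1/2$, the iterates of Eq. (4) satisfy $\alpha^{(t)}_1+\alpha^{(t)}_2\geq t^{1/3}$ for all $t$.

The cause is a mismatch of scales. With equal weights of total $s$, the PoE has width $s^{-1/4}$, but a fixed batch explores only a window of width $s^{-1/2}$. Inside this window the PoE looks flatter than the target, so the update increases $s$ further.

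## 5 Discussion of contributions, limitations, and future work

We have given a convergence theorem for score-based VI with products of experts whose hypotheses concern only the experts and the target. It covers all batch sizes, and its error floor is optimal when $\eta B\geq1$. We have also shown how the algorithm can diverge, how a cap prevents this, and how a linear correction removes the floor.

Several limitations remain. Some constants come from compactness arguments, and $\lambda$ can be tiny when experts nearly coincide or $\varepsilon$ is small. For large $\Delta$, Theorem 3.1 asserts only stability, and Theorem 3.2 does not apply. We do not treat rank-deficient experts or scores that grow faster than linearly.

Two questions seem natural for future work. One is whether the term $\Delta^2/B^2$ is necessary when $\eta B\ll1$. The other is whether a flat point can cause divergence at arbitrarily small misspecification.

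# Appendix

## A Overview

Appendix B places the results in the literature. Appendix C completes the study of curvature and records a bound for the sampler. Appendix D proves the two theorems, and Appendix E treats the examples. The letters $C$ and $c$ denote constants that may change from line to line.

## B Related work

**Score-based VI.** Yang et al. [3] minimize the Fisher divergence over exponential families by repeatedly freezing the sampling distribution, without a convergence guarantee. Related batch objectives for Gaussian families appear in [2, 4]. The family, the sampler, and Eq. (4) are due to Cai et al. [1]. The Mahalanobis inequality in our Step 1 is theirs, with a normal vector subtracted. For the KL objective, linear convergence in the well-specified case is proved in [13], and step and batch schedules are studied in [14].

**Stochastic proximal point methods.** For a fixed sampling distribution, linear convergence under interpolation is known without strong convexity of the individual losses [5, 6, 7]. Our case $\Delta=0$ adapts this idea through Result 2.1. When $\Delta>0$ the error is no longer monotone, and the iterates can reach regions where curvature degenerates.

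**Decision-dependent distributions.** Eq. (4) is a stochastic method with decision-dependent sampling [8, 9, 10]. That theory gives convergence to an equilibrium, and [8, Theorem 4.3] bounds the distance from the equilibrium to the true minimizer. It assumes exact samples and global Lipschitz bounds on the distribution and on the loss gradient. These assumptions fail here: the samples are self-normalized, $q_\alpha$ has no mean when $\nu\leq1$, and the Lipschitz constant of $z\mapsto Q^\top(Q\alpha-g)$ is unbounded in $\alpha$. Restoring the missing part of the gradient follows [11], and geometrically growing batches follow [19].

**Probabilistic tools.** Lemma C.2 is a standard importance sampling estimate [15]. Exponential drift functions go back to Hajek [16]. The change of scale used for Result 4.2 is in the manner of Lamperti [17].

## C Curvature in products of experts: additional details

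### C.1 Two lemmas

**Lemma C.1.** If $v\neq0$, then $Q(z)v\neq0$ for almost every $z$.

*Proof.* Since $Qv$ is rational, it suffices to show that $Qv\equiv0$ implies $v=0$. The polynomials $A_k=e^{-T_k}$ are distinct and all have minimum $1$, so no two are proportional. Hence there is $y\neq0$ at which the numbers $A_k(y)/A_k(0)$ are distinct. The univariate quadratics $a_k(x)=A_k(xy)$ are then pairwise nonproportional. Each has two conjugate nonreal roots, so no two share a root. If $Qv\equiv0$, then $\sum_kv_ka_k'/a_k\equiv0$. The residue at a root of $a_k$ gives $v_k=0$. ∎

**Lemma C.2.** For $\alpha\in\mathcal K$, $B\geq1$, and $m\geq2$,
$$\big\|\langle\varphi\rangle-\mathbb E_{q_\alpha}\varphi\big\|_{L^m(\mathbb P_\alpha)}\leq\frac{C_m}{\sqrt B}\|\varphi\|_{L^m(q_\alpha)},\qquad \big\|\mathbb E_\alpha\langle\varphi\rangle-\mathbb E_{q_\alpha}\varphi\big\|\leq\frac CB\|\varphi\|_{L^2(q_\alpha)} .$$

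*Proof.* Scale $W$ to have mean one, so that $\Gamma^{-1}\leq W\leq\Gamma$. The error equals $U/\bar W$, where
$$U=\tfrac1B\textstyle\sum_bW(w_b)\big(\varphi(z_b)-\mathbb E_{q_\alpha}\varphi\big),\qquad\bar W=\tfrac1B\sum_bW(w_b).$$
By Eq. (3), the summands of $U$ are centered and have $L^m$ norm at most $2\Gamma\|\varphi\|_{L^m(q_\alpha)}$. The Marcinkiewicz–Zygmund inequality gives the first bound. For the second, write $\mathbb E[U/\bar W]=\mathbb E[U(1-\bar W)/\bar W]$ and apply Cauchy–Schwarz. ∎

### C.2 Pools without flat points (Result 2.2)

With $x=z-\mu_k$ and $s=x^\top\Lambda_kx$, the derivatives of an expert are
$$G_k:=\nabla T_k=-\frac{2\Lambda_kx}{1+s},\qquad J_k:=\nabla^2T_k=-\frac{2\Lambda_k}{1+s}+G_kG_k^\top .$$

For (i), use $x^\top\Lambda_kA\Lambda_kx\leq s\,\lambda_{\max}(A\Lambda_k)$ to obtain
$$\operatorname{tr}(AJ_k)\leq\frac{4\lambda_{\max}(A\Lambda_k)}{1+s}\Big(\frac s{1+s}-1\Big)<0 .$$
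Thus no nontrivial nonnegative combination of the $J_k$ vanishes.

For (ii), note that $(z,G_k,J_k)$ determines the expert smoothly. Indeed, with $P=(G_kG_k^\top-J_k)/2$, we have $x=-P^{-1}G_k/2$ and $\Lambda_k=P/(1-x^\top Px)$. At a flat point with $v_k>0$, the $k$th expert is therefore a smooth function of $z$, the other experts, and the $K-1$ ratios $v_j/v_k$.

Each expert has $n=D+D(D+1)/2$ parameters. So the pools with a flat point are covered by $K$ smooth images of open sets of dimension $(K-1)n+D+K-1$. This is less than $Kn$ when $K\leq D(D+1)/2$, and the images are then null sets. ∎

### C.3 Curvature along the error (Result 2.3)

Write $e=\alpha-a$. We claim that some $h_0>0$ satisfies
$$\mathbb P\big[\|Q(z)e\|^2\leq2h_0\|e\|\ \big|\ w\big]\leq\tfrac18\tag{9}$$
for all admissible $a,\alpha$ and all $w$ in the simplex, where $z$ is given by Eq. (2).

If not, there are $a_j,\alpha_j,w_j$ for which the events $E_j=\{\|Q(z_j)e_j\|^2\leq\|e_j\|/j\}$ have probability above $1/8$. Passing to a subsequence, assume that $a_j$ converges, that $w_j\to w$, and that $e_j$ either converges or tends to infinity in norm.

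Suppose first that $e_j\to e$, so that $\|e\|\geq1$. Then $z_j$ converges in law to a variable $z$ with a density, and $Q(z)e\neq0$ almost surely by Lemma C.1. Hence $\mathbb P(E_j)\to0$, a contradiction.

Suppose next that $\|e_j\|\to\infty$. We may assume that $v_j=e_j/\|e_j\|$ converges to a unit vector $v$, and $v\geq0$ because $a_j$ is bounded. Then $\nu_j/\|e_j\|\to2\sum_kv_k>0$, and the variables $y_j$ in Eq. (2) converge in law to a standard Gaussian $y$. The third derivatives of $T$ are bounded, so
$$\sqrt{\nu_j}\,Q(z_j)v_j=b_j+\nabla^2(v_j^\top T)(\mu(w_j))\,S(w_j)\,y_j+O\big(\|y_j\|^2/\sqrt{\nu_j}\big),\tag{10}$$
where $b_j=\sqrt{\nu_j}\,Q(\mu(w_j))v_j$ is deterministic. On $E_j$, the left side is $O(j^{-1/2})$.

If $\|b_j\|\to\infty$, the right side diverges in probability. Otherwise $b_j\to b$ along a subsequence. Then $Q(\mu(w))v=0$, and since $\mu(w)$ is not flat, $J=\nabla^2(v^\top T)(\mu(w))\neq0$. The right side of Eq. (10) converges in law to $b+JS(w)y$, which is almost surely nonzero. In both cases $\mathbb P(E_j)\to0$ along a subsequence, and Eq. (9) follows.

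The weights $\omega_b$ depend only on $w_1,\ldots,w_B$. By Eq. (9), the total weight of the samples with $\|Q(z_b)e\|^2\leq2h_0\|e\|$ has mean at most $1/8$. By Markov's inequality, it is at most $1/2$ with probability at least $3/4$. On that event $e^\top He\geq h_0\|e\|$. ∎

## D Proofs: convergence of score-based VI

### D.1 Notation

Consider one update from $\alpha$ to $\alpha^+$. Write $e=\alpha-\alpha^*$, $e_+=\alpha^+-\alpha^*$, $X=\|e\|$, and $X_+=\|e_+\|$. Let $f=Q^\top r$, so that $\|f\|\leq L_1\Delta$ by Eqs. (1) and (6). Up to an additive constant, the objective in Eq. (4) at the point $\alpha^*+x$ is
$$x^\top Hx-2\xi^\top x+\tfrac1\eta\|x-e\|^2,\qquad \xi=\langle f\rangle .\tag{11}$$
The corrected update has the same form with $\xi=\langle f\rangle-\hat\beta$.

Let $\mathcal N$ be the normal cone at $\alpha^*$, that is, the set of $n$ with $n^\top(\alpha'-\alpha^*)\leq0$ for all feasible $\alpha'$. Set $R=2M$ and $\gamma_0=\lambda/(4(1+\bar\eta L))$. Then $X_0\leq R$, and $\alpha\in\mathcal K$ whenever $X\leq R+1$. Since $\lambda\leq L$,
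$$\gamma_0\eta\leq\gamma\leq\tfrac14\min(1,\eta\lambda).$$

### D.2 Proof of Theorem 3.1

**Step 1.** *We bound one update without any lower bound on $H$.* Let $\xi$ in Eq. (11) be arbitrary. Take $n\in\mathcal N$, and put $\zeta=\xi-n$ and $G=I+\eta H$. Testing the optimality of $\alpha^+$ against the feasible point $\alpha^*$ gives
$$e_+^\top Ge_+\leq(e+\eta\xi)^\top e_+\leq(e+\eta\zeta)^\top e_+ .$$
By Cauchy–Schwarz, $X_+\leq\|e_+\|_G\leq\|e+\eta\zeta\|_{G^{-1}}$. The choice $n=0$ yields
$$X_+\leq X+\eta\|\xi\|.\tag{12}$$
The matrix $P=I-G^{-1}$ satisfies $\frac{\eta}{1+\eta L}H\preceq P\preceq I$. Also $\|e+\eta\zeta\|_P^2\geq\frac12\|e\|_P^2-\eta^2\|\zeta\|^2$. Substituting into $X_+^2\leq\|e+\eta\zeta\|^2-\|e+\eta\zeta\|_P^2$, we find
$$\boxed{X_+^2\leq X^2-\frac{\eta\,e^\top He}{2(1+\eta L)}+2\eta\,e^\top\zeta+2\eta^2\|\zeta\|^2 .}\tag{13}$$

**Step 2.** *We choose $n$ so that the remaining bias is of second order.* Define
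$$F(\alpha)=\mathbb E_{q_\alpha}f,\qquad\beta=\tfrac12\operatorname{Cov}_{q_{\alpha^*}}\big(T,\|r\|^2\big).$$
We have $\|T(z)\|\leq C\log(2+\|z\|)$. The tail bound on $q_\alpha$ and Eq. (6) therefore give $\|\beta\|\leq C\Delta^2$. They also justify differentiating $\mathscr D$ under the integral near $\alpha^*$. Eq. (8) then reads $\nabla\mathscr D(\alpha^*)=-2F(\alpha^*)+2\beta$. Since $\alpha^*$ is a local minimizer,
$$n:=F(\alpha^*)-\beta\in\mathcal N .$$
On the convex set $\mathcal K$, the Jacobian $\operatorname{Cov}_{q_\alpha}(f,T)$ of $F$ has norm at most $C\Delta$. Now decompose
$$\zeta=[\langle f\rangle-F(\alpha)]+[F(\alpha)-F(\alpha^*)]+\beta .$$
By Lemma C.2, for $\alpha\in\mathcal K$,
$$\|\mathbb E_\alpha\zeta\|\leq C(\Delta/B+\Delta X+\Delta^2),\qquad\mathbb E_\alpha\|\zeta\|^2\leq C(\Delta^2/B+\Delta^2X^2+\Delta^4).$$

**Step 3.** *We obtain a contraction on $\mathcal K$.* In Steps 3–5 we assume $\Delta\leq\Delta_1$, for a sufficiently small constant $\Delta_1$. By Eq. (13), Step 2, and Result 2.1, for $\alpha\in\mathcal K$,
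$$\mathbb E_\alpha X_+^2\leq(1-2\gamma)X^2+C\eta\Delta X^2+C\eta X(\Delta^2+\Delta/B)+C\eta^2(\Delta^4+\Delta^2/B).$$
The second term is at most $\gamma X^2/8$. By Young's inequality, the third is at most $\gamma X^2/8+C\eta(\Delta^4+\Delta^2/B^2)$. Thus
$$\boxed{\|\xi\|\leq\chi\ \text{ always},\qquad\mathbb E_\alpha X_+^2\leq(1-\tfrac74\gamma)X^2+\eta\psi\ \text{ for }\alpha\in\mathcal K,}\tag{14}$$
where $\chi=L_1\Delta$ and $\psi=C(\Delta^4+\eta\Delta^2/B+\Delta^2/B^2)$.

If the weights are capped, the iterates never leave $\mathcal K$. The same is true if $\Delta=0$, by Eq. (12). In these two cases, iterating Eq. (14) proves Eq. (7).

**Step 4.** *We extend the contraction beyond $\mathcal K$.* This step uses only Step 1, Result 2.3, and Eq. (14), with $\chi>0$ and $\psi$ below suitable constants. Define
$$V(X)=X^2\exp\big(\theta\max\{X-R,0\}\big),\qquad\theta=\frac{\gamma_0}{4\chi}.$$
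We claim that
$$\boxed{\mathbb E_\alpha V(X_+)\leq(1-\gamma)V(X)+2\eta\psi}\tag{15}$$
whenever $X\leq R+1$, and for all $X$ if the pool has no flat point.

By Eq. (12), one update multiplies the exponential factor in $V$ by at most $e^{\theta\eta\chi}\leq e^{\gamma/4}$. We will also use $e^{\gamma/4}(1-\frac32\gamma)\leq1-\gamma$.

If $X\leq R$, then $V(X)=X^2$, and Eq. (15) follows directly from Eq. (14).

If $R<X\leq R+1$, we require $\psi\leq\gamma_0/4$, so that $\eta\psi\leq\gamma X^2/4$. Eq. (14) then gives $\mathbb E_\alpha V(X_+)\leq e^{\gamma/4}(1-\frac32\gamma)V(X)\leq(1-\gamma)V(X)$.

Now let $X>R+1$, and suppose there is no flat point. If $\chi\leq\gamma_0/8$, then always
$$V(X_+)\leq(1+\eta\chi)^2e^{\gamma/4}V(X)\leq e^{\gamma/2}V(X).$$
The event $E=\{e^\top He\geq h_0X\}$ has probability at least $3/4$ by Result 2.3. Put
$$h_1=\min\Big\{\frac{h_0}{8(1+\bar\eta L)},\ \frac1{\bar\eta}\Big\}.$$
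Combine $X_+-X\leq(X_+^2-X^2)/(2X)$ with Eq. (13) for $n=0$. On $E$, for small $\chi$, this gives
$$X_+-X\leq-2h_1\eta+\eta\chi+\eta^2\chi^2\leq-h_1\eta .$$
We have $X-h_1\eta\geq R$, and $\theta h_1\geq\lambda$ for small $\chi$. So on $E$ we have $V(X_+)\leq e^{-\theta h_1\eta}V(X)\leq e^{-4\gamma}V(X)$. Therefore
$$\mathbb E_\alpha V(X_+)\leq\big(\tfrac14e^{\gamma/2}+\tfrac34e^{-4\gamma}\big)V(X)\leq(1-\gamma)V(X).$$
The last inequality holds at $\gamma=0$ and at $\gamma=1/4$, and hence between them by convexity. This proves the claim.

Since $V(X)\geq X^2$ and $V(X_0)=X_0^2$, iterating Eq. (15) gives $\mathbb EX_t^2\leq(1-\gamma)^tX_0^2+2\psi/\gamma_0$. This is Eq. (7) in case (a).

**Step 5.** *We treat arbitrary pools by a stopping argument.* Let $t_*$ be the first time at which $X_t>R+1$. Eq. (15) applies before this time, so
$$\mathbb E[X_t^2;\,t_*>t]\leq(1-\gamma)^tX_0^2+2\psi/\gamma_0,\qquad\mathbb EV(X_{t\wedge t_*})\leq R^2+2\psi\eta t .$$
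Since $V(X_{t_*})\geq e^\theta$, we get $\mathbb P(t_*\leq t)\leq C(1+\eta t)e^{-\theta}$. Eq. (12) gives $X_t\leq C(1+\eta t)$. Thus, for $\eta t\leq e^{\theta/4}$,
$$\mathbb E[X_t^2;\,t_*\leq t]\leq C(1+\eta t)^3e^{-\theta}\leq Ce^{-\theta/4}\leq C\Delta^4 .$$
Here $\theta/4=c/\Delta$ with $c=\gamma_0/(16L_1)$. This proves case (c).

**Step 6.** *We remove the restriction $\Delta\leq\Delta_1$.* For $\Delta_1<\Delta\leq\bar\Delta$, it suffices to bound $\mathbb EX_t^2$ by a constant. This is immediate in case (b). In case (c), Eq. (12) gives $X_t\leq R+L_1\bar\Delta e^{c/\Delta_1}$.

In case (a), let $Y=\langle\|r\|^2\rangle$. If $X$ exceeds a large constant $R'$, then $\nu(\alpha)\geq3$. Eq. (2) then gives $\mathbb E[\|z_b\|^2\mid w_1,\ldots,w_B]\leq C$, so that $\mathbb E_\alpha Y\leq C$. By Cauchy–Schwarz and Young's inequality,
$$2e^\top\xi\leq\frac{e^\top He}{4(1+\eta L)}+4(1+\eta L)Y .$$
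Define $Z=\max\{(X_+-X)/\eta,\,-h_1\}$. Eq. (12) shows that $|Z|\leq C$. Eq. (13) with $n=0$ shows that
$$Z\leq-h_1\mathbf 1_E+C(1+Y)/X .$$
After enlarging $R'$, we have $\mathbb E_\alpha Z\leq-h_1/2$ for $X\geq R'$. For a small constant $\theta'$, it follows that
$$\mathbb E_\alpha e^{\theta'\eta Z}\leq1-\tfrac12\theta'h_1\eta+C\theta'^2\eta^2\leq1-c\eta .$$
Using Eq. (12) when $X<R'$, we obtain, for every $\alpha\in\mathscr C$,
$$\mathbb E_\alpha e^{\theta'X_+}\leq(1-c\eta)e^{\theta'X}+C\eta .$$
Hence $\sup_t\mathbb Ee^{\theta'X_t}\leq C$, which bounds $\mathbb EX_t^2$. ∎

### D.3 Proof of Theorem 3.2

**Step 1.** *We estimate the unclipped correction near $\alpha^*$.* Suppose $X\leq\sqrt\tau$. If $\tau_0$ is small, then $\alpha\in\mathcal K$ and $\nu(\alpha)\geq4\rho+\nu_0/2$. So there is a constant $m>2$ such that $\|r\|^2(1+\|T\|)^2$ has $L^m(q_\alpha)$ norm at most $C\Delta^2$. Each moment of $T$ is also bounded by a constant.

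With $\bar T=T-\mathbb E_{q_\alpha}T$, write
$$2\tilde\beta=\big\langle\bar T\|r\|^2\big\rangle-\langle\bar T\rangle\big\langle\|r\|^2\big\rangle+\big\langle(T-\langle T\rangle)(\|Qe\|^2-2e^\top f)\big\rangle .$$
We bound these three terms in $L^2(\mathbb P_\alpha)$ using Lemma C.2.

The first is within $C\Delta^2/\sqrt B$ of $\operatorname{Cov}_{q_\alpha}(T,\|r\|^2)$. The derivative of this covariance in $\alpha$ is a third joint cumulant of size at most $C\Delta^2$, so the covariance is within $C\Delta^2X$ of $2\beta$. The second term is at most $C\Delta^2/\sqrt B$, by Hölder's inequality with exponents $2m/(m-2)$ and $m$. The third is at most $C(X^2+\Delta X)$, because $Q$ is bounded and $\|f\|\leq L_1\Delta$. Altogether,
$$\|\tilde\beta-\beta\|_{L^2}\leq C\big(\sqrt\tau X+\Delta^2/\sqrt B\big).$$

**Step 2.** *Clipping extends this estimate to $\mathcal K$.* For small $\tau_0$ we have $\|\beta\|\leq C\Delta^2\leq\tau$. Hence $\|\hat\beta-\beta\|\leq\min\{2\tau,\|\tilde\beta-\beta\|\}$. When $X>\sqrt\tau$, we have $2\tau\leq2\sqrt\tau X$. So the bound of Step 1 holds for $\hat\beta$ on all of $\mathcal K$.

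**Step 3.** *We apply the same Lyapunov argument.* With $n=F(\alpha^*)-\beta$ as before,
$$\zeta=[\langle f\rangle-F(\alpha)]+[F(\alpha)-F(\alpha^*)]+[\beta-\hat\beta].$$
Thus $\|\zeta\|_{L^2}\leq C(\sqrt\tau X+\Delta/\sqrt B)$ on $\mathcal K$, with $C$ independent of $\tau$. For small $\tau_0$, Eq. (13) and Young's inequality give Eq. (14) with $\chi=(L_1+1)\tau$ and $\psi=C\Delta^2/B$.

If the weights are capped, we iterate Eq. (14). Otherwise we iterate Eq. (15), noting that $V$ does not depend on $B$. This proves the main bound. The last assertion follows from
$$\sum_{j<t}(1-\gamma)^{t-1-j}(1-\gamma/2)^j\leq\frac2\gamma(1-\gamma/2)^t .\qquad∎$$

## E Proofs: examples

### E.1 The perturbed $t$ target (Result 4.1)

**Step 1.** *We locate the minimizer.* With one expert, the sampler is exact and $\omega_b=1/B$. Under $q_\alpha$, the variable $1/(1+z^2)$ has law $\mathrm{Beta}(\alpha-\frac12,\frac12)$. It follows that
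$$J(\alpha):=\mathbb E_{q_\alpha}Q^2=\frac{2\alpha-1}{\alpha(\alpha+1)} .$$
Let $N(\alpha)=\mathbb E_{q_\alpha}(h')^2$. Since $Q$ is odd and $h'$ is even,
$$\mathscr D(\alpha)=(\alpha-a)^2J(\alpha)+u^2N(\alpha).$$
This function is continuous and tends to infinity with $\alpha$, so it has a minimizer. The bound $(\alpha^*-a)^2J(\alpha^*)\leq u^2N(a)$ shows that $\alpha^*\to a$ as $u\to0$.

By the choice of support, $N'(a)=\operatorname{Cov}_{q_a}(T,(h')^2)>0$. The equation $\mathscr D'(\alpha^*)=0$ therefore gives $a-\alpha^*\asymp u^2$. Since $r=uh'+(a-\alpha^*)Q$, we obtain
$$\Delta\asymp u,\qquad F(\alpha)=(a-\alpha^*)J(\alpha),\qquad F(\alpha^*)\asymp u^2 .$$
In particular, $F$ is Lipschitz on $\mathscr C$. The odd part of $f$ is $uQh'$, so $\operatorname{Var}_\alpha\xi\geq cu^2/B$ whenever $|e|\leq1$.

**Step 2.** *We show that the update nearly follows $\xi$.* We claim that
$$|e_+-e-\eta\xi|\leq C\eta|e_+| .\tag{16}$$
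If the constraint is inactive, the left side equals $\eta H|e_+|$. If it is active, then $e_+\leq-1$ for small $u$. Optimality then gives $0\leq e-e_+\leq\eta(He_+-\xi)\leq\eta|\xi|$, and Eq. (16) follows because $\xi$ is bounded.

**Step 3.** *We extract the bias and the variance.* A single expert has no flat point. So by Theorem 3.1, $m^2:=\limsup_t\mathbb Ee_t^2\leq Cu^2$. Taking expectations in Eq. (16) gives
$$|\mathbb Ee_{t+1}-\mathbb Ee_t-\eta F(\alpha^*)|\leq C\eta\,(\mathbb E|e_t|+\mathbb E|e_{t+1}|).$$
Averaging over $t$ yields $F(\alpha^*)\leq Cm$, and thus $m\geq cu^2$.

Eq. (16) also implies
$$(1+C\eta)^2\,\mathbb Ee_{t+1}^2\geq\mathbb E(e_t+\eta\xi_t)^2\geq\mathbb Ee_t^2-2\eta\,\mathbb E|e_tF(\alpha^{(t)})|+\frac{c\eta^2u^2}{B}\,\mathbb P(|e_t|\leq1).$$
For small $u$, the last probability is eventually at least $1/2$. Since $|F(\alpha)|\leq C(m+|e|)$, we have $\limsup_t\mathbb E|e_tF(\alpha^{(t)})|\leq Cm^2$. Along a subsequence with $\mathbb Ee_t^2\to m^2$, we conclude that $C\eta m^2\geq c\eta^2u^2/B$. Together, the two lower bounds on $m$ prove the result. ∎

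### E.2 The Gaussian target (Result 4.2)

Notation introduced here is local. Implied constants may depend on $B$, $\eta$, and $\kappa$.

**Step 1.** *We check that a minimizer exists.* If $\nu\leq2$, then $\mathscr D=\infty$. Otherwise, integration by parts gives $\mathscr D(\alpha)\geq\mathcal I-2\kappa$, where
$$\mathcal I=\int\frac{(q_\alpha')^2}{q_\alpha}\geq\Big(\int|q_\alpha'|\Big)^2\geq4\sup_z q_\alpha(z)^2 .$$
Suppose $\|\alpha\|\to\infty$ and $\alpha/\|\alpha\|\to\bar\alpha$. By Laplace's principle, $q_\alpha$ concentrates on the maximizers of $\bar\alpha^\top T$. These are finitely many, being zeros of the nonzero rational function $Q\bar\alpha$. So $\sup q_\alpha\to\infty$, and $\mathscr D$ is coercive. It is also lower semicontinuous by Fatou's lemma. Hence it has a minimizer, and Eq. (6) holds there with $\rho=1$.

**Step 2.** *We expand one update.* Put $s=\alpha_1+\alpha_2$, $d=\alpha_1-\alpha_2$, and $h=2\eta$. The difference between the scores of $q_\alpha$ and $p$ is
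$$\mathcal R(z)=-s\,u(z)+d\,v(z)+\kappa z,\qquad u(z)=\frac{2z^3}{4+z^4},\qquad v(z)=\frac{4-2z^2}{4+z^4}.$$
The increments $(\dot s,\dot d)$ of the unconstrained minimizer in Eq. (4) solve
$$\begin{pmatrix}1+h\langle u^2\rangle&-h\langle uv\rangle\\-h\langle uv\rangle&1+h\langle v^2\rangle\end{pmatrix}\begin{pmatrix}\dot s\\\dot d\end{pmatrix}=h\begin{pmatrix}\langle u\mathcal R\rangle\\-\langle v\mathcal R\rangle\end{pmatrix}.\tag{17}$$
Let $x=d\sqrt s$, $y=z\sqrt s$, $\ell=s^{1/100}$, and $\phi=\kappa y-y^3/2$. Call the state *regular* if $|x|\leq\ell^3$. Call the batch *regular* if $|y_b|\leq\ell$ for all $b$. When both are regular, we have at the samples, uniformly as $s\to\infty$,
$$u=s^{-3/2}\big(\tfrac12y^3+O(\ell^7/s^2)\big),\qquad v=1+O(\ell^2/s),\qquad \mathcal R=s^{-1/2}\big(x+\phi+O(\ell^5/s)\big).$$
The matrix in Eq. (17) dominates the identity, so $\dot s,\dot d=O(\ell^3/\sqrt s)$. Its second row, followed by its first, now gives
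$$\sqrt s\,\dot d=-\frac h{1+h}\big(x+\langle\phi\rangle\big)+O(\ell^5/s),$$
$$s^2\dot s=\frac h2\Big[\langle y^3\phi\rangle-\frac h{1+h}\langle y^3\rangle\langle\phi\rangle+\frac{x\langle y^3\rangle}{1+h}\Big]+O(\ell^8/s).$$
For large $s$ this minimizer is feasible, so it is the actual update.

The new value of $x$ is $(x-h\langle\phi\rangle)/(1+h)+o(1)$. Since $|\langle\phi\rangle|\leq\frac34\ell^3$ for large $s$, the new state is again regular.

Let $S=s^3$. Its increment is $3s^2\dot s+o(1)=O(\ell^6)$. Hölder's inequality gives $\langle y^3\rangle\langle y\rangle\leq\langle y^4\rangle$, and therefore
$$S_+-S\geq3\eta\Big[\frac{\kappa\langle y^4\rangle}{1+h}-\frac{\langle y^6\rangle}2+\frac{x\langle y^3\rangle}{1+h}\Big]-o(1).\tag{18}$$

**Step 3.** *We show that $S$ has positive drift.* With $m=w_1-w_2$, the sampler produces
$$z=m+\sqrt{(2-m^2)/\nu}\;t_\nu,\qquad W=(2-m^2)^{-\nu/2},\qquad\nu=2s-1,$$
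where $t_\nu$ is a standard $t$ variable. A Beta variable whose parameters sum to $s$ is sub-Gaussian with variance proxy $1/(4(s+1))$ [18]. So each fixed moment of $y$ is bounded over regular states with large $s$. Markov's inequality for the 600th moment shows that a batch is irregular with probability $O(s^{-6})$.

Let $I=(S_+-S)\mathbf 1\{\text{the batch is regular}\}$. To bound its mean, we compare the batch law at $(s,d)$ with that at $(s,0)$. They differ only in the law of $w$, and their relative entropy per sample is
$$\log\frac{\Gamma(\frac{s+d}2)\,\Gamma(\frac{s-d}2)}{\Gamma(\frac s2)^2}=O(d^2/s),$$
where $\Gamma(\cdot)$ is the gamma function. By Pinsker's inequality, their total variation distance is $O(\ell^3/s)$. The bracket in Eq. (18) is $O(\ell^6)$ on regular batches. Up to $o(1)$, we may therefore average it under the law with $d=0$, holding $x$ fixed.

Under that law, the term $\langle y^3\rangle$ has mean zero on regular batches, by symmetry. Also, $y$ converges in law and in all moments to $\mathcal N(0,2)$. Hence $\mathbb E\langle y^6\rangle\leq B\,\mathbb Ey^6=120B+o(1)$. For large $s$, all the $|y_b|$ lie in $[1,2]$ with probability at least $4^{-B}$, and then $\langle y^4\rangle\geq1$. Thus
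$$\mathbb E_\alpha I\geq3\eta\Big[\frac{\kappa\,4^{-B}}{1+2\eta}-60B\Big]-o(1).$$
Fix $\kappa$ so large that the first term on the right exceeds $2$. Then $\mathbb E_\alpha I\geq2$ at every regular state with sufficiently large $s$.

**Step 4.** *We convert the drift into escape.* Start with $d=0$ and large $S_0$. Let $t_*$ be the first $t\geq1$ such that batch $t-1$ is irregular or $S_t<S_0/2+t$.

For $t<t_*$, the state is regular and $|I_t|\leq CS_t^{1/50}\leq\sqrt{S_t}$. By induction $S_t\leq(S_0+t)^2$, and hence $|I_t|\leq C(S_0+t)^{1/25}$. The probability of stopping because of an irregular batch is at most
$$C\sum_{t\geq0}(S_0/2+t)^{-2}.$$
If instead we stop at time $t$ after a regular batch, then the martingale $\sum_{j<t\wedge t_*}(I_j-\mathbb E_{\alpha^{(j)}}I_j)$ is below $-(S_0/2+t)$. By Azuma's inequality, the total probability of these events is at most
$$\sum_{t\geq1}\exp\big(-c(S_0+t)^{23/25}\big).$$
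Both sums tend to zero as $S_0\to\infty$. For large $S_0$, we therefore have $t_*=\infty$ with probability at least $1/2$. On that event $s_t^3\geq t$ for all $t$. ∎
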